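# Differentially Private Convex Bilevel Optimization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel learning, the loss is evaluated at the solution of an inner optimization problem, and both levels may depend on sensitive data. The main theorem of Lowy and Liu (2025) states that convex bilevel empirical risk minimization can be solved privately, in polynomial time, at the optimal single-level rates. We give short proofs of its pure-DP upper bound and of its optimality claims. The pure-DP bound needs no extra hypothesis and loses no logarithmic factor. The remaining clause, the approximate-DP upper bound, is *false under its printed hypotheses*: on a linear–quadratic instance satisfying them, every private algorithm has error $\Omega(d/\varepsilon n)$. We prove the claimed rate $O(\sqrt{d\log(1/\delta)}/\varepsilon n)$ under that paper's full smoothness assumption, and more generally whenever the gradient of the objective has sensitivity $O(1/n)$.

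## 1 Introduction

Hyperparameter tuning and meta-learning both choose an outer variable $x$ whose quality is measured only after an inner variable $y$ has been fitted. For a data set $Z=(z_1,\dots,z_n)\in\mathcal Z^n$ and a domain $\mathcal X\subset\mathbb R^d$, this leads to *bilevel empirical risk minimization* (ERM):

$$
\min_{x\in\mathcal X}\ \Phi_Z(x):=f_Z(x,y_Z(x)),\qquad y_Z(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}g_Z(x,y).
$$

Here $f_Z=\frac1n\sum_i f(\cdot,\cdot,z_i)$ and $g_Z=\frac1n\sum_i g(\cdot,\cdot,z_i)$, and $g$ is strongly convex in $y$.

Differential privacy (DP) [9] is delicate in this setting, because one record moves $y_Z(x)$ and so affects all $n$ outer losses. Chen and Wang [8] studied local DP, and Kornowski [14] studied stationary points under central DP. The closest work is that of Lowy and Liu [16]. For convex $\Phi_Z$, their Theorem 3.1 asserts efficient algorithms with excess risk $\widetilde O(d/\varepsilon n)$ under $\varepsilon$-DP and $O(\sqrt{d\log(1/\delta)}/\varepsilon n)$ under $(\varepsilon,\delta)$-DP. It also asserts that both rates are optimal up to logarithms. We know of no other proof of this theorem. Theirs rests on substantial results about sampling [2, 19], privacy curves [12] and lower bounds [2, 24].

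> **Question 1.** Can these rates be proved directly from textbook tools?

**Contribution 1.** We prove both rates and the matching lower bounds from Prékopa's inequality, the conductance bound for finite Markov chains, Hoeffding's inequality and basic facts about DP (Theorem 3.1). No lemma of [16], log-concave sampling theorem or known privacy lower bound is invoked.

For the approximate-DP rate, we assume more smoothness than Theorem 3.1 of [16] does.

> **Question 2.** Does that rate hold under the hypotheses printed in [16]?

**Contribution 2.** It does not, for any algorithm (Theorem 3.8). Under those hypotheses the optimal rate is $\Theta(d/\varepsilon n)$ for $n\ge d^{3/2}/\varepsilon$, even when $\delta$ is as large as $\varepsilon/6$. This clause is therefore proved here in corrected form.

### 1.1 Technical overview

**Techniques for pure DP.** Like [16], we run the exponential mechanism [18] with the grid walk of Applegate and Kannan [1]. Finite-grid walks also serve as private samplers in [6, 7]; see [17] for another approach. Following [2], Lowy and Liu extend the score beyond $\mathcal X$ by an infimal convolution and add a gauge penalty. They then compare an inexact chain with an exact one through three perturbation lemmas. We make three simplifications.

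1. We take the *maximum* of the score and a steep gauge function. This familiar way of gluing convex functions gives an explicit Lipschitz extension with the same sensitivity. It needs no optimization over $\mathcal X$, no rejection step and no Lipschitz constant for $\Phi_Z$.
2. We treat the *computed* values as the score of an exponential mechanism on a finite set. There is then only one chain to analyze.
3. We read its conductance off Prékopa's inequality, following Bobkov's approach to isoperimetry [3].

**Techniques for approximate DP.** Noisy projected gradient descent, as in [2], replaces both the regularized exponential mechanism and its sampler. Gradients are computed by finite differences at a randomly shifted point, an idea taken from [15].

**Techniques for lower bounds.** One fingerprinting calculation [5, 10] covers both pure and approximate DP. It uses posterior means, in the spirit of [20], and the duplication of records from [24]. Our counterexample is a separate construction, in which the lower-level Hessian amplifies each record's influence on $\nabla\Phi_Z$ by a factor of $\sqrt d$.

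## 2 Preliminaries

**Notation and assumptions.** Norms are Euclidean or operator norms, $\mathbb B$ is the unit ball, and logarithms are natural. The symbols $O$, $\Omega$ and $\gtrsim$ hide absolute constants. The domain $\mathcal X$ is compact and convex with diameter $D_x$. The *excess risk* of a random $\hat x\in\mathcal X$ is $\mathbb E\Phi_Z(\hat x)-\inf_{\mathcal X}\Phi_Z$. The following assumptions, and their numbering, are those of [16].

**Assumption 2.1.** For all $x,y,z$:

1. $f(\cdot,y,z)$ is $L_{f,x}$-Lipschitz.
2. $f(x,\cdot,z)$ is $L_{f,y}$-Lipschitz.
3. $g(x,\cdot,z)$ is $\mu_g$-strongly convex.
4. $g(x,\cdot,z)$ is $L_{g,y}$-Lipschitz on a compact set $\mathcal Y$, of diameter $D_y$, that contains all lower-level solutions.

**Assumption 2.2.** Uniformly in the remaining arguments:

1. $\nabla_yf$ is $\beta_{f,yy}$-Lipschitz in $y$.
2. $\nabla_xf$ is $\beta_{f,xx}$-Lipschitz in $x$.
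3. $\nabla_xf$ is $\beta_{f,xy}$-Lipschitz in $y$, and $\nabla_yf$ is $\beta_{f,xy}$-Lipschitz in $x$.
4. The mixed Hessians of $g$ have norm at most $\beta_{g,xy}$.
5. $\nabla^2_{yy}g$ has norm at most $\beta_{g,yy}$.
6. The mixed Hessians of $g$ and $\nabla^2_{yy}g$ are Lipschitz in $x$, with constants $M_{g,xy}$ and $M_{g,yy}$.
7. They are Lipschitz in $y$, with constants $C_{g,xy}$ and $C_{g,yy}$.

We abbreviate

$$
\ell:=L_{g,y}/\mu_g,\qquad R:=L_{f,x}D_x+L_{f,y}D_y,\qquad \Psi:=R+L_{f,y}\ell,
$$

$$
K:=2\Big[L_{f,x}+\ell\beta_{f,xy}+\frac{\beta_{g,xy}}{\mu_g}(L_{f,y}+\ell\beta_{f,yy})+\frac{L_{f,y}}{\mu_g}(\beta_{g,xy}+\ell C_{g,xy})+\frac{L_{f,y}\beta_{g,xy}}{\mu_g^2}(\beta_{g,yy}+\ell C_{g,yy})\Big].
$$

**Computational model.** We use real arithmetic, and we can test membership in $\mathcal X$ and project onto it. After translating and passing to the affine hull, $r\mathbb B\subseteq\mathcal X$ for some $r>0$, which we take as given. The sampler of [2] used in [16] also needs such a ball.

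As in [16], values of $\Phi_Z$ come from a non-private lower-level solver. If $y$ minimizes $g_Z(x,\cdot)$ to within $\mu_g\zeta^2/(2L_{f,y}^2)$, then $|f_Z(x,y)-\Phi_Z(x)|\le\zeta$. We fix a deterministic solver whose cost is polynomial in $n$, $d_y$ and $\log(1/\zeta)$, such as the ellipsoid method.

An algorithm is *efficient* if its operation count, its number of solver calls and $\log(1/\zeta)$ are polynomial in $n$, $d$, $D_x/r$, the problem parameters and, when $\delta>0$, $\log(1/\delta)$.

**Differential privacy.** Write $Z\sim Z'$ if the data sets differ in one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if

$$
\Pr[\mathcal A(Z)\in E]\le e^\varepsilon\Pr[\mathcal A(Z')\in E]+\delta
$$

for all $Z\sim Z'$ and all events $E$. The case $\delta=0$ is $\varepsilon$-DP. The *sensitivity* of a quantity is its largest change over pairs $Z\sim Z'$. The efficient algorithms of [16] are stated for $\varepsilon=O(1)$, and we take $0<\varepsilon\le1$ throughout. Appendix A states the standard facts we use.

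## 3 Private convex bilevel optimization

**Theorem 3.1.** *Suppose Assumption 2.1 holds and every $\Phi_Z$ is convex.*

1. *There is an efficient $\varepsilon$-DP algorithm with excess risk $O\big(\Psi d/(\varepsilon n)\big)$.*

2. *Let $0<\delta\le1/2$. Suppose that, for a given $\Gamma>0$,*
$$
\Phi_Z-\Phi_{Z'}\ \text{ is }(\Gamma/n)\text{-Lipschitz on the interior of }\mathcal X\text{ whenever }Z\sim Z'.\tag{S}
$$
*Then there is an efficient $(\varepsilon,\delta)$-DP algorithm with excess risk*
$$
O\Big(\Gamma D_x\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big).
$$
*Assumption 2.2 implies* (S) *with $\Gamma=K$.*

3. *For any positive $L_{f,x},L_{f,y},D_x,D_y,\mu_g$, there is a convex instance satisfying both assumptions, with $L_{g,y}=\mu_gD_y$, $\Psi\le2R$ and $KD_x\le6R$, on which the following holds. If $0\le\delta\le1/(100n)$, every $(\varepsilon,\delta)$-DP algorithm has, on some data set, excess risk*
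$$
\Omega\Big(R\min\Big\{1,\ \frac d{\varepsilon n},\ \frac{\sqrt{d\log(1/(n\delta))}}{\varepsilon n}\Big\}\Big).
$$
*The last entry of the minimum is omitted when $\delta=0$.*

In the range $\delta\le n^{-1-c}$ considered in [16], we have $\log(1/(n\delta))\ge\frac c{1+c}\log(1/\delta)$. Part 3 then matches the best of part 1, part 2 and the trivial bound $\Psi$, up to a factor depending only on $c$.

### 3.1 Conceptual algorithms and excess risk upper bounds

Both algorithms see the bilevel structure only through the next lemma. Its first part is the usual stability bound [22]. The other two condense calculations made in [16]. All proofs are in Appendix B.

**Lemma 3.2 (Sensitivity).** *Under Assumption 2.1:*

1. *$y_Z(x)$ has sensitivity at most $2\ell/n$.*
2. *$\Phi_Z(x)-\Phi_Z(x')$ has absolute value at most $\Psi$ and sensitivity at most $4\Psi/n$.*
3. *If Assumption 2.2 also holds, then* (S) *holds with $\Gamma=K$.*

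**Pure $\varepsilon$-DP.** Let $M:=\varepsilon n/32$. We may assume $M\ge1$, since otherwise the output $0$ already meets the bound. Let $\gamma(x):=\inf\{t>0:x\in t\mathcal X\}$ be the gauge of $\mathcal X$. On all of $\mathbb R^d$, define

$$
V_Z(x):=\begin{cases}\frac M\Psi\big(\Phi_Z(x)-\Phi_Z(0)\big),&x\in\mathcal X,\\[2pt]0,&x\notin\mathcal X,\end{cases}
\qquad
W_Z(x):=\max\big\{V_Z(x),\ 2M+3M^2(\gamma(x)-1)\big\}.
$$

**Lemma 3.3 (Extension).** *$W_Z$ is convex and $L$-Lipschitz on $\mathbb R^d$, where $L:=3M^2/r$. Its values have sensitivity at most $\varepsilon/8$, and $\inf_{\mathcal X}W_Z\le\inf_{\mathcal X}V_Z+1$.*

Cut the cube $Q:=[-D_x,D_x]^d\supseteq\mathcal X$ into $N^d$ congruent closed cubic cells, where $N:=\lceil2LD_x\sqrt d\rceil$. For a cell center $v$, let $U_Z(v)$ be the value of $W_Z(v)$ as computed, deterministically, to accuracy $\varepsilon/16$. This takes two solver calls and a bisection for $\gamma(v)$.

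> **Algorithm 1.** Draw a center $v$ with probability $q_Z(v)\propto e^{-U_Z(v)}$. Output $v$ if $v\in\mathcal X$, and output $0$ otherwise.

**Proposition 3.4.** *Algorithm 1 is $(\varepsilon/2)$-DP and has excess risk $O(\Psi d/(\varepsilon n))$.*

**Approximate $(\varepsilon,\delta)$-DP.** Let $\alpha:=\Gamma D_x\sqrt{d\log(2/\delta)}/(\varepsilon n)$ be the target error. We may assume $\theta:=\alpha/\Psi<1$, since otherwise the output $0$ again suffices. Set

$$
\Lambda:=\frac{2\Psi}{\theta r},\quad
\rho:=\frac{\theta r}{4\sqrt d},\quad
T:=\Big\lceil\frac{D_x^2\Lambda^2}{\alpha^2}\Big\rceil,\quad
\sigma:=\frac{2\Gamma\sqrt{T\log(2/\delta)}}{\varepsilon n},\quad
\eta:=\frac{D_x}{\sqrt{T(\Lambda^2+d\sigma^2)}}.
$$

Since $\alpha\ge\Gamma D_x/n$, the number $T$ is polynomial in $n$, $D_x/r$ and $\Psi/(\Gamma D_x)$.

> **Algorithm 2.** Start at $x_1=0$. For $t=1,\dots,T$, draw $\xi_t$ uniformly from $[-\rho,\rho]^d$ and $w_t\sim\mathcal N(0,\sigma^2I)$, and set
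> $$u_t=x_t+\xi_t,\qquad x_{t+1}=\operatorname{Proj}_{(1-\theta)\mathcal X}\big(x_t-\eta(\nabla\Phi_Z(u_t)+w_t)\big).$$
> Output the average of the $u_t$.

Convex functions are differentiable almost everywhere, so these gradients exist almost surely.

**Proposition 3.5.** *Under* (S), *Algorithm 2 is $(\varepsilon,\delta/2)$-DP and has excess risk at most $4\alpha$.*

### 3.2 Efficient implementation

For Algorithm 1 we use the lazy Metropolis walk on the centers. At $v$, it stays put with probability $1/2$. Otherwise it picks one of the $2d$ axis directions uniformly. If there is an adjacent center $v'$ in that direction, it moves there with probability $\min\{1,e^{U_Z(v)-U_Z(v')}\}$.

**Lemma 3.6 (Mixing).** *From any start, after $O\big(d^2N^2(N+d\log N+\log(1/\varepsilon))\big)$ steps, the probability of every center $v$ is within a factor $e^{\pm\varepsilon/4}$ of $q_Z(v)$.*

Using the walk in Algorithm 1 therefore gives privacy parameter $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. It multiplies the excess risk, which is the mean of a nonnegative variable, by at most $e^{1/4}$. Since $N=O(n^2\sqrt d\,D_x/r)$ and $1/\varepsilon\le n$, this proves part 1 of Theorem 3.1.

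**Lemma 3.7 (Finite differences).** *For any $\tau>0$, the output of Algorithm 2 can be sampled to total variation distance $\tau$ using $T(d+1)$ approximate values of $\Phi_Z$. The required accuracy is inverse polynomial in $1/\tau$ and the other parameters.*

Take $\tau=\min\{\delta/8,\theta\}$. The additive privacy parameter becomes $\delta/2+(1+e^\varepsilon)\tau\le\delta$, and the excess risk grows by at most $\tau\Psi\le\alpha$. Together with Lemma 3.2(3), this proves part 2.

### 3.3 Excess risk lower bounds

For part 3 we merge the two hard instances of [16]. Take $\mathcal X=\frac{D_x}2\mathbb B$, $\mathcal Y=\frac{D_y}2\mathbb B$ and $\mathcal Z=\mathbb B$ in $\mathbb R^d$, with

$$
f(x,y,z)=-\langle L_{f,x}x+L_{f,y}y,\ z\rangle,\qquad g(x,y,z)=\frac{\mu_g}2\Big\|y-\frac{D_y}{D_x}x\Big\|^2.\tag{1}
$$

The resulting objective is linear. Appendix B.3 shows directly that no private output can correlate well with the sample mean.

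We now turn to Question 2. Theorems 3.1 and 3.3 of [16] claim the bound in part 2 from Assumption 2.1 and only parts 3–4 of Assumption 2.2, with $\Gamma$ replaced by

$$
G:=L_{f,x}+(L_{f,y}\beta_{g,xy}+L_{g,y}\beta_{f,xy})/\mu_g.
$$

Fix $1\le\kappa\le\sqrt d$. Let $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$ and $\mathcal Z=\{0,\pm e_1,\dots,\pm e_d\}$. For $y=(w,t)\in\mathbb R^d\times\mathbb R$, put

$$
f(x,y,z)=-t,\qquad g(x,y,z)=\tfrac12\|w-x\|^2+\tfrac12t^2+\tfrac\kappa2\big(\|z\|\,t-\langle z,w\rangle\big)^2.\tag{2}
$$

**Theorem 3.8 (Counterexample).** *Instance* (2) *satisfies both assumptions with*

$$
D_x=2,\quad D_y\le3,\quad L_{f,y}=\mu_g=\beta_{g,xy}=1,\quad L_{g,y}=6,\quad\beta_{g,yy}=1+2\kappa,
$$

*and all other constants zero. In particular, $G=1$. All its empirical and population objectives are linear. If $n\ge\kappa d/\varepsilon$ and $\delta\le\varepsilon/6$, every $(\varepsilon,\delta)$-DP algorithm has excess risk at least $\kappa\sqrt d/(60\varepsilon n)$ on some data set.*

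Take $\kappa=\sqrt d$, $\varepsilon=1$, $n=d^2$ and $\delta=n^{-2}$. Every constant in Assumption 2.1 and in parts 3–4 of Assumption 2.2 is bounded independently of $d$. Yet the excess risk is at least $d/(60n)$, which contradicts the claimed $O(\sqrt{d\log d}/n)$ for large $d$.

**Remark 3.9 (Location of the error).** Lemma B.6 of [16] asserts (S) with $\Gamma=2G$. Its proof treats the derivative of $x\mapsto f(x,y_Z(x),z)$ as the partial derivative $\nabla_xf$, omitting the chain-rule term. In (2), the all-zero data set has $\Phi_Z=0$. Changing one record to $e_1$ gives $\Phi_{Z'}(x)=-\kappa x_1/(n+2\kappa)$, whose slope exceeds $2G/n$ when $\kappa>2$ and $n$ is large.

On every instance where the conclusion of that lemma does hold, part 2 of Theorem 3.1 recovers the bound of [16] with the same constant $G$. On (2) we have $K=6+4\kappa$, so our bound is tight there up to a factor $O(\sqrt{\log(1/\delta)})$.

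## 4 Conclusion and discussion

The optimal pure-DP rate for convex bilevel ERM needs only that objective *values* have low sensitivity. The faster approximate-DP rate follows from low sensitivity of *gradients*, and its constant must depend on the lower-level Hessian. We have not settled whether part 1 or part 7 of Assumption 2.2 can be dropped. The population-risk and nonconvex results of [16] are separate from its Theorem 3.1 and are not reproved here.

# Appendix

## A More preliminaries

**Fact A.1 (Prékopa [21]).** If a probability measure $\pi$ has a log-concave density, then $\pi((1-t)A+tB)\ge\pi(A)^{1-t}\pi(B)^t$ for all compact $A,B$ and $0<t<1$.

**Fact A.2 (Sinclair–Jerrum [23]).** Let $P$ be a finite, irreducible, reversible chain with stationary law $q$ and $P(v,v)\ge1/2$ for all $v$. Suppose that every set $S$ of states satisfies

$$
\sum_{v\in S,\,v'\notin S}q(v)P(v,v')\ge\varphi\min\{q(S),1-q(S)\}.
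$$

Then $|P^t(v,v')/q(v')-1|\le(1-\varphi^2/2)^t/\min q$ for all $v,v',t$.

**Fact A.3 (Gaussian composition [4]).** Answer $T$ adaptively chosen queries of sensitivity at most $\Delta$ with independent $\mathcal N(0,\sigma^2I)$ noise, and let $\nu=T\Delta^2/(2\sigma^2)$. The result is $(\nu+2\sqrt{\nu\log(1/\delta)},\ \delta)$-DP for every $\delta\in(0,1)$.

**Fact A.4 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $Z,Z'$ differ in at most $m$ records, then iterating the definition gives

$$
\Pr[\mathcal A(Z)\in E]\le e^{m\varepsilon}\big(\Pr[\mathcal A(Z')\in E]+m\delta\big).
$$

## B Proofs for Section 3

### B.1 Conceptual algorithms and upper bounds

**Proof of Lemma 3.2.** (1) Let $y=y_Z(x)$, $y'=y_{Z'}(x)$ and $h=g_Z(x,\cdot)-g_{Z'}(x,\cdot)$. Adding the strong convexity inequalities at the two minimizers gives

$$
\mu_g\|y-y'\|^2\le h(y')-h(y)\le\frac{2L_{g,y}}n\|y-y'\|.
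$$

(2) The difference is the average of the $n$ terms $f(x,y_Z(x),z_i)-f(x',y_Z(x'),z_i)$, each of absolute value at most $R$. Replacing a record changes one term by at most $2R$. By (1), it changes each other term by at most $4L_{f,y}\ell/n$.

(3) The implicit function theorem gives the usual formula $\nabla\Phi_Z(x)=a-JH^{-1}b$ (cf. [11]). Here $a,b,J,H$ are the sample averages of $\nabla_xf,\nabla_yf,\nabla^2_{xy}g,\nabla^2_{yy}g$ at $(x,y_Z(x))$.

By (1), if the summands of such an average are bounded by $c_0$ and $c_1$-Lipschitz in $y$, then the average has sensitivity at most $2(c_0+\ell c_1)/n$. With primes referring to $Z'$,

$$
JH^{-1}b-J'H'^{-1}b'=J'H'^{-1}(b-b')+(J-J')H^{-1}b+J'H^{-1}(H'-H)H'^{-1}b.
$$

Now use $\|b\|\le L_{f,y}$, $\|J'\|\le\beta_{g,xy}$ and $\|H^{-1}\|,\|H'^{-1}\|\le1/\mu_g$. The bounds on $a-a'$ and on these three terms add up to $K/n$. ∎

**Proof of Lemma 3.3.** By Lemma 3.2(2), $|V_Z|\le M$ and $V_Z(x)$ has sensitivity at most $\varepsilon/8$. Taking a maximum with a data-independent function cannot increase sensitivity.

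On the open set $\{\gamma<1\}$, $W_Z$ is a maximum of two convex functions. On the open set $\{\gamma>1-\frac1{3M}\}$, the convex gauge term exceeds $M$, so it equals $W_Z$. These sets cover $\mathbb R^d$. Thus $W_Z$ is locally convex, and hence convex.

Since $\gamma(x)\le\|x\|/r$, we have $W_Z(x)\le2M+L\|x\|$. A subgradient $s$ at $x$ therefore satisfies $W_Z(x)+t\|s\|^2\le2M+L\|x+ts\|$ for all $t>0$. Letting $t\to\infty$ gives $\|s\|\le L$.

Finally, let $x\in\mathcal X$ and $x^\circ=(1-\frac1M)x$. The gauge term at $x^\circ$ is at most $-M$. Since $V_Z(0)=0$,

$$
W_Z(x^\circ)=V_Z(x^\circ)\le(1-\tfrac1M)V_Z(x)\le V_Z(x)+1.\qquad∎
$$

**Proof of Proposition 3.4.** *Privacy.* The computed score $U_Z(v)$ has sensitivity at most $\varepsilon/8+2\varepsilon/16=\varepsilon/4$. Each weight $e^{-U_Z(v)}$, and the sum of the weights, changes by a factor of at most $e^{\varepsilon/4}$. Hence $q_Z\le e^{\varepsilon/2}q_{Z'}$.

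*Excess risk.* Drop the subscript $Z$. By the choice of $N$, we have $|U(v)-W(x)|\le1$ for $x$ in the cell of $v$. Measure lengths so that cells have unit side, and let $\pi\propto e^{-W}$ be a probability density on $Q$. Then

$$
e^{-2}q(v)\le\pi(x)\le e^2q(v)\qquad\text{for }x\text{ in the cell of }v.\tag{3}
$$

Let $x^*$ minimize $W$ on $Q$, and put $W_0=W-W(x^*)\ge0$. The familiar bound $\mathbb E_\pi W_0=O(d)$ (cf. [13]) follows by scaling. Convexity gives $W_0(\frac{x+x^*}2)\le W_0(x)/2$, so

$$
\int_Qe^{-W_0/2}\le2^d\int_Qe^{-W_0}.
$$

That is, $\mathbb E_\pi e^{W_0/2}\le2^d$, and Jensen's inequality gives $\mathbb E_\pi W_0\le2d$. On each cell $W_0(v)\le W_0(x)+2$, so (3) yields $\mathbb E_qW_0\le e^2(2d+2)$.

The output satisfies $V(\hat x)=V(v)\le W(v)$. By Lemma 3.3, $\mathbb EV(\hat x)\le\inf_{\mathcal X}V+O(d)$. Multiply by $\Psi/M$. ∎

**Proof of Proposition 3.5.** *Privacy.* Fix $Z\sim Z'$. In either run, both objectives are almost surely differentiable at every $u_t$, and their gradients there differ by at most $\Gamma/n$. The shifts $\xi_t$ do not depend on the data. So Fact A.3 applies with $\nu=\varepsilon^2/(8\log(2/\delta))$, and

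$$
\nu+2\sqrt{\nu\log(2/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon.
$$

*Excess risk.* We have $(1-\theta)\mathcal X+\theta r\mathbb B\subseteq\mathcal X$. So if $u$ is within $\theta r/2$ of $(1-\theta)\mathcal X$, the ball of radius $\theta r/2$ about $u$ lies in $\mathcal X$. Since $\Phi_Z$ is convex and varies by at most $\Psi$,

$$
\|\nabla\Phi_Z(u)\|\le\Lambda\qquad\text{at every such point of differentiability.}\tag{4}
$$

This covers $u_t$, because $\|\xi_t\|\le\theta r/4$.

Fix $x^*\in\mathcal X$ and let $x^\circ=(1-\theta)x^*$. As $\xi_t/\theta\in\mathcal X$, convexity gives $\Phi_Z(x^\circ+\xi_t)\le\Phi_Z(x^*)+\theta\Psi$. Hence

$$
\Phi_Z(u_t)-\Phi_Z(x^*)\le\alpha+\langle\nabla\Phi_Z(u_t),x_t-x^\circ\rangle.
$$

Projection is nonexpansive, so

$$
2\eta\,\mathbb E\langle\nabla\Phi_Z(u_t),x_t-x^\circ\rangle\le\mathbb E\|x_t-x^\circ\|^2-\mathbb E\|x_{t+1}-x^\circ\|^2+\eta^2(\Lambda^2+d\sigma^2).
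$$

Average over $t$ and apply Jensen's inequality. The excess risk is at most

$$
\alpha+D_x\sqrt{(\Lambda^2+d\sigma^2)/T}\le\alpha+\alpha+2\alpha.\qquad∎
$$

### B.2 Efficient implementation

**Proof of Lemma 3.6.** Keep the units and notation of (3), so that $Q$ has side $N$. For adjacent centers, $q(v)P(v,v')=\min\{q(v),q(v')\}/(4d)$. The walk is therefore reversible with stationary law $q$.

Split the centers into nonempty sets $S$ and $S^c$. Name them so that the union $A$ of the cells of $S$ has $\pi(A)\le1/2$. By Fact A.1, the set $A_t=(1-t)A+tQ$ satisfies

$$
\pi(A_t)\ge\pi(A)^{1-t}\ge2^t\pi(A).
$$

The set $A_t$ lies in $Q$ and within $\ell_\infty$-distance $tN$ of $A$. So, up to volume $o(t)$ as $t\downarrow0$, the set $A_t\setminus A$ is covered by slabs of thickness $tN$, one on each facet separating $S$ from $S^c$. On the facet between $v$ and $v'$, (3) bounds the continuous density $\pi$ by $e^2\min\{q(v),q(v')\}$. Dividing by $t$ and letting $t\downarrow0$, we obtain

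$$
(\log2)\,\pi(A)\le4e^2dN\sum_{v\in S,\,v'\notin S}q(v)P(v,v').
$$

Since $\pi(A)\ge e^{-2}q(S)$, Fact A.2 applies with $\varphi=\log2/(4e^4dN)$.

Two cells that share a point have $U$-values within $2$, and any two cells are joined by fewer than $N$ such moves. Thus $\min q\ge N^{-d}e^{-2N}$. After the stated number of steps, the relative error in Fact A.2 is at most $\varepsilon/8$, which suffices. ∎

**Proof of Lemma 3.7.** Fix $0<h\le\rho$ and condition on $x_t$. By convexity, almost surely,

$$
\partial_j\Phi_Z(u_t)\le\frac{\Phi_Z(u_t+he_j)-\Phi_Z(u_t)}h\le\partial_j\Phi_Z(u_t+he_j).
$$

The laws of $u_t$ and $u_t+he_j$ are at total variation distance $h/(2\rho)$. By (4), the means of the two outer terms differ by at most $\Lambda h/\rho$.

Compute the quotients from values accurate to $\Lambda h^2/(2\rho)$. The resulting vector is within $2d\Lambda h/\rho$ of $\nabla\Phi_Z(u_t)$ in expected norm. Use it in place of the gradient.

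Gaussians with covariance $\sigma^2I$ and means $a,a'$ are at total variation distance at most $\|a-a'\|/(2\sigma)$. The exact and computed runs can therefore be coupled, step by step, to agree except with probability $Td\Lambda h/(\rho\sigma)$. Take $h=\rho\min\{1,\tau\sigma/(Td\Lambda)\}$. ∎

### B.3 Excess risk lower bounds

We use one observation twice. Suppose $Z_+$ and $Z_-$ differ in at most $m$ records, where $m\varepsilon\le1$ and $m\delta\le1/6$. Let $u\in[-1,1]$ be a function of an $(\varepsilon,\delta)$-DP output. By Fact A.4,

$$
\mathbb E_{Z_+}[1-u]+\mathbb E_{Z_-}[1+u]\ \ge\ \Pr_{Z_+}[u\le0]+\Pr_{Z_-}[u>0]\ \ge\ e^{-1}-m\delta\ \ge\ \tfrac15.\tag{5}
$$

**Proof of Theorem 3.1(3).** In instance (1), $y_Z(x)=(D_y/D_x)x$. The assumptions hold with $L_{g,y}=\mu_gD_y$, $\beta_{g,xy}=\mu_gD_y/D_x$, $\beta_{g,yy}=\mu_g$, and all other constants of Assumption 2.2 zero. Hence $\Psi\le2R$ and $KD_x\le6R$.

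Write the output as $\frac{D_x}2u$ with $u\in\mathbb B$, and let $\bar z$ be the sample mean. The excess risk is $\frac R2\,\mathbb E[\|\bar z\|-\langle u,\bar z\rangle]$.

If $d<36^2$, let $Z_\pm$ consist of $m=\min\{n,\lfloor1/\varepsilon\rfloor\}$ copies of $\pm e_1$, padded with zeros. By (5), one of them has excess risk at least $Rm/(20n)$, which suffices.

Now let $d\ge36^2$, and set

$$
\lambda=\min\Big\{\frac d{36^2},\ \log\frac1{24n\delta}\Big\},\qquad
m=\min\{n,\lfloor\lambda/\varepsilon\rfloor\},\qquad
k=\Big\lfloor\min\Big\{\frac nm,\ \frac{\sqrt{d/\lambda}}{36}\Big\}\Big\rfloor.
$$

All three are at least $1$. Moreover, $n\ge km\gtrsim\min\{n,\sqrt{d\lambda}/\varepsilon\}$ and $\lambda\gtrsim\min\{d,\log(1/(n\delta))\}$. So it is enough to prove excess risk $\Omega(Rkm/n)$.

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $b_1,\dots,b_k\in\{\pm1\}^d$ with independent entries and mean $p$. The data set consists of $m$ copies of each $b_i/\sqrt d$, padded with zeros. With $S=\sum_ib_i$, we have $\bar z=mS/(n\sqrt d)$ and

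$$
\mathbb E\|S\|\ge\mathbb E\|S\|_1/\sqrt d\ge k\,\mathbb E\|p\|_1/\sqrt d=k\sqrt d/2.
$$

Let $F_i=\langle u,b_i-p\rangle$, so that $F_i\le2\sqrt d$. If the copies of $b_i/\sqrt d$ were replaced by zeros, $u$ would be independent of $b_i$ given $p$. Hoeffding's inequality would then give $\Pr[F_i>s]\le e^{-s^2/2}$ for $s>0$. Applying Fact A.4 conditionally on $p,b_1,\dots,b_k$ shows that, for the actual data,

$$
\Pr[F_i>s]\le e^\lambda(e^{-s^2/2}+m\delta).
$$

Integrate this bound above $s=\sqrt{2\lambda}$ to get $\mathbb EF_i\le\sqrt{2\lambda}+\sqrt{\pi/2}+2\sqrt d\,e^\lambda m\delta$. Therefore

$$
\sum_i\mathbb EF_i\le3k\sqrt\lambda+2\sqrt d\,e^\lambda n\delta\le\sqrt d/6.
$$

Laplace's rule of succession, the posterior mean of a coin's bias under a uniform prior, gives $\mathbb E[p\mid b_1,\dots,b_k]=S/(k+2)$. Given the $b_i$, the output $u$ is independent of $p$. Hence

$$
\sum_i\mathbb EF_i=\mathbb E\langle u,S-kp\rangle=\frac2{k+2}\,\mathbb E\langle u,S\rangle.
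$$

It follows that $\mathbb E\langle u,S\rangle\le(k+2)\sqrt d/12\le k\sqrt d/4$. The excess risk, averaged over the data, is thus at least $Rkm/(8n)$. ∎

**Proof of Theorem 3.8.** *The assumptions.* Average $g$ over any distribution on $\mathcal Z$, empirical or not. The result is a quadratic form in $(x,y)$ that is $1$-strongly convex in $y$. Its minimizer in $y$ is therefore linear in $x$, and so is the outer objective.

Let $\mathcal Y=[-d^{-1/2},d^{-1/2}]^{d+1}$. Clipping to $[-d^{-1/2},d^{-1/2}]$ is odd, is $1$-Lipschitz, and fixes each $x_j$. So clipping all coordinates of $y$ increases none of the three terms of $g$. The unique minimizer thus lies in $\mathcal Y$.

On $\mathcal Y$ we have $\|\nabla_yg\|\le\sqrt5+2\sqrt2\,\kappa/\sqrt d\le6$. The remaining constants can be read off (2).

*The lower bound.* Let $m=\lfloor1/\varepsilon\rfloor$ and $a=\kappa m/n\le1/d$. For $s\in\{\pm1\}^d$, let $Z_s$ contain $m$ copies of each $s_je_j$, padded with zeros. The lower-level optimality conditions are

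$$
w_j-x_j+a(w_j-s_jt)=0,\qquad t+a\sum_j(t-s_jw_j)=0.
$$

The first gives $t-s_jw_j=(t-s_jx_j)/(1+a)$. Substituting into the second yields

$$
\Phi_{Z_s}(x)=-t=-\frac a{1+a+ad}\langle s,x\rangle.
$$

Since $1+a+ad\le3$, every $x\in\mathcal X$ satisfies

$$
\Phi_{Z_s}(x)-\min_{\mathcal X}\Phi_{Z_s}\ge\frac a{3\sqrt d}\sum_j\big(1-s_j\sqrt d\,x_j\big).
$$

Draw $s$ uniformly, and let $x$ be the algorithm's output on $Z_s$. Flipping $s_j$ changes $m$ records. By (5) with $u=\sqrt d\,x_j$, each summand has mean at least $1/10$. The average excess risk is therefore at least

$$
\frac{a\sqrt d}{30}\ge\frac{\kappa\sqrt d}{60\,\varepsilon n}.\qquad∎
$$
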